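# Fitting multi-source data approximately with the fewest partially-joint scores: four sources are tractable, five are NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially-joint model for multi-source data, each latent score is shared by a subset of $K$ data blocks, and the scores are linearly independent but need not be orthogonal. We study how few scores reproduce the blockwise score subspaces within a given angle, assuming that the block ranks are known and sum to at most the sample size. For $K\le4$, a polynomial-time spectral algorithm uses no more scores than the best fit at a small tolerance $\varepsilon$, and itself fits at tolerance $C\varepsilon^{1/64}$. The constant is absolute, and no eigengap or conditioning assumption is made. For each fixed $K\ge5$, any guarantee of this form is NP-hard to achieve, although the hard instances require nearly collinear scores. The same boundary appears under Gaussian noise, for signals separated from all simpler structures. At a sufficiently large polynomial signal-to-noise ratio, the number of scores can be recovered in polynomial time if $K\le4$, and so can the whole structure if $K\le3$. For $K\ge5$ the structure remains statistically recoverable, but no polynomial signal-to-noise ratio allows even the number of scores to be computed efficiently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

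## 1. Introduction

Multi-source data consist of blocks $X_k\in\mathbb R^{p_k\times n}$, $k=1,\dots,K$, measured on the same $n$ subjects. A central task in their analysis is to find out which blocks share which latent factors. In the partially-joint model,
$$X_k=Z_k+E_k,\qquad Z_k=\sum_{S\ni k}U_{(k),S}W_S^T, \tag{1}$$
where $S$ runs over the subsets of $\{1,\dots,K\}$, and the columns of $W_S$ are the scores common to the blocks in $S$.

Choi and Jung (2022) proposed to identify this structure from the row spaces of the $Z_k$. Their model asks only that the concatenated score matrix have full column rank. Their algorithm visits the subsets in turn, computes a flag mean of the estimated row spaces, and accepts it as a common score if it passes an angle threshold. The procedure is greedy, and the accompanying theory concerns noiseless decompositions. It leaves open a basic question. Given $K$ subspaces and an angle tolerance, can one efficiently find a structure that fits them with as few scores as possible?

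In this paper we answer this question for every fixed $K$, allowing a polynomial loss in the tolerance.

- **For at most four sources the answer is yes** (Theorem 1). We supplement the flag means by six rounds of thresholded singular value decompositions. The resulting guarantee holds for arbitrary subspaces whose dimensions sum to at most $n$.
- **For five or more sources the problem is NP-hard** (Theorem 2). It is already hard to test the structure in which each three of five sources share $m$ scores. This remains true when every flag-mean eigenproblem has a constant spectral gap and shows exactly the number of common directions that this structure predicts.
- **The same boundary governs estimation of the number of scores** under Gaussian noise, for signals separated from all simpler structures (Theorem 3). The hardness part assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Since a noiseless signal from (1) is easy to decompose for any fixed $K$, the difficulty is created by the noise, and no inverse-polynomial noise level removes it.

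Partially shared structure has also been studied by Gaynanova and Li (2019), Yi et al. (2023) and Prothero et al. (2024), building on Lock et al. (2013) and Feng et al. (2018). Recent theory concentrates on the fully joint subspace and its rank (Sergazinov et al., 2024; Yang and Ma, 2025; Kim and Jung, 2026). Kim and Jung also extend their test to partial sharing by sequential deflation. Agterberg (2026) gives a computational lower bound for a common subspace with weak signals, under the low-degree conjecture. We know of no earlier guarantee for the problem above without separation assumptions when $K\ge3$, and of no hardness result for it at a fixed $K$.

Closest to our hardness result is the work of Le et al. (2023). They prove that matrix factorization with prescribed supports is NP-hard and can be ill-posed, when arbitrary supports for both factors are part of the input. Similar phenomena are known for tensors (de Silva and Lim, 2008; Bläser et al., 2019). In our setting one factor is unconstrained and the other has a fixed block pattern.

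The numbers four and five are familiar from representation theory. Systems of four subspaces can be classified (Gelfand and Ponomarev, 1972), while systems of five encode pairs of matrices up to similarity. This alone implies no hardness, since exact similarity is decidable in polynomial time (Chistov et al., 1997). For four subspaces over an algebraically closed field, Bongartz (1995) characterized exact limits by rank inequalities, without an error bound. Our algorithm is a thresholded form of the reflection functors of Bernstein et al. (1973), in the spirit of the staircase algorithm of Van Dooren (1979).

Section 2 sets up the problem, Section 3 describes the algorithm, and Section 4 states the results. All proofs are in the supplementary material that follows the references.

## 2. Statistical framework

### 2.1. Partially-joint structures

Throughout, $K$ is fixed. The ranks $r_k$ of the $Z_k$ are known and satisfy $\sum_kr_k\le n$. Let $V_k\subseteq\mathbb R^n$ be the row space of $Z_k$, and write $V=(V_1,\dots,V_K)$. The orthogonal projection onto a subspace $G$ is $P_G$, and matrix norms are operator norms. The distance
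$$d(V,V')=\max_k\|P_{V_k}-P_{V'_k}\|$$
is the sine of the largest principal angle between corresponding subspaces.

An *index-set* is a non-empty subset of $\{1,\dots,K\}$. A *structure* $\mathfrak S$ assigns an integer $r(S)\ge0$ to each index-set, subject to $\sum_{S\ni k}r(S)=r_k$. Put
$$|\mathfrak S|=\sum_Sr(S),\qquad q(T)=\sum_{S\supseteq T}r(S),\qquad M_0=\bigoplus_S\mathbb R^{r(S)},\qquad M_k=\bigoplus_{S\ni k}\mathbb R^{r(S)}.$$
Thus $|\mathfrak S|$ is the number of scores.

We say that $V$ *has structure* $\mathfrak S$ if $V_k=WM_k$ for all $k$, for some matrix $W=(W_S)$ of full column rank. In that case
$$\dim\sum_kV_k=|\mathfrak S|,\qquad \dim\bigcap_{k\in T}V_k=q(T).$$
The structure is therefore unique, and inclusion–exclusion recovers it from noiseless data.

### 2.2. Misfit and margin

**Definition 1.** For any subspaces $V$ of dimensions $r_1,\dots,r_K$, the *misfit* of $\mathfrak S$ is
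$$\Delta(V,\mathfrak S)=\inf\{d(V,V'):V'\text{ has structure }\mathfrak S\}.$$

The misfit is 1-Lipschitz in $V$ and involves no ordering of the index-sets. The structure with only individual scores always has misfit zero. Fit is therefore informative only when it is combined with parsimony.

**Example 1.** Let $a_1,a_2,a_3$ span a plane and sum to zero, and let $w$ lie outside that plane. Put $V_k=\operatorname{span}(w,a_k)$. Extracting the fully joint direction first leads to four scores. Now consider the three scores
$$W_{\{1,2\}}=w,\qquad W_{\{1,3\}}=w+ta_1,\qquad W_{\{2,3\}}=w-ta_2.$$
They reproduce $V$ as $t\to0$. So this circular structure has misfit zero, and no amount of precision can exclude it.

Fix an enumeration $S_1,S_2,\dots$ of the index-sets. We call $\mathfrak S$ *simpler* than $\mathfrak S'$, and write $\mathfrak S\prec\mathfrak S'$, if its vector $(|\mathfrak S|,-q(S_1),-q(S_2),\dots)$ is lexicographically smaller. Fewer scores come first, and ties are broken in favor of more sharing.

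**Definition 2.** If $V$ has structure $\mathfrak S$, its *margin* is $\min_{\mathfrak S'\prec\mathfrak S}\Delta(V,\mathfrak S')$, taken to be 1 if there is no simpler structure.

The margin is always positive. Indeed, in a limit the dimension of a sum can only fall and that of an intersection can only rise. Hence $\Delta(V,\mathfrak S')=0$ implies $\mathfrak S\preceq\mathfrak S'$.

## 3. Estimation

In this section $K=4$. Fewer sources are handled by appending zero subspaces.

### 3.1. Thresholded reflections

A *diagram* $N$ consists of Euclidean spaces $N_0,\dots,N_4$ and four linear maps, either all of the form $N_k\to N_0$ or all of the form $N_0\to N_k$. The vertices at which maps end are called *sinks*. The subspaces $V$ give the diagram $N$ of inclusions $V_k\to\mathbb R^n$. A structure gives the diagram $M$ of inclusions $M_k\to M_0$.

For a sink $i$, let $\Phi_i:\bigoplus_{j\to i}N_j\to N_i$ be the sum of the incoming maps. For $t\ge0$, the *reflection* $\mathcal F_tN$ is defined as follows. At every sink, replace $N_i$ by the span of the right singular vectors of $\Phi_i$ with singular value at most $t$, including the kernel. Reverse the arrows, and take the coordinate projections as the new maps.

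The first reflection of $V$ finds the near-relations $v_1+\dots+v_4\approx0$ with $v_k\in V_k$. The second finds those near-relations that nearly omit a given source. Given a tolerance $\varepsilon$, set $t_j=\varepsilon^{1/2^j}$, $N^0=N$, $M^0=M$, and
$$N^j=\mathcal F_{t_j}N^{j-1},\qquad M^j=\mathcal F_0M^{j-1},\qquad j=1,\dots,6.$$

### 3.2. Structure selection

Call a structure *light* if $r(\{1,2,3,4\})=0$ and at most one index-set of size three has positive rank. With at most three sources, every structure is light. A light structure is *accepted at tolerance $\varepsilon$* if it passes Steps (a) and (b).

*Step (a).* For each index-set $T$, check that
$$L_T=\sum_{k\in T}(I-P_{V_k})$$
has at least $q(T)$ eigenvalues not exceeding $4\varepsilon^2$. The corresponding eigenvectors are the flag mean directions.

*Step (b).* Check that $\dim M_i^j\le\dim N_i^j$ for all $0\le i\le4$ and $0\le j\le6$.

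A structure that is not light but has no individual scores is tested by passing to complements.

*Step (c).* Let $r=|\mathfrak S|$. Reject if more than $r$ eigenvalues of $\sum_kP_{V_k}$ exceed $4\varepsilon^2$. Otherwise let $H$ be spanned by $r$ leading eigenvectors. Form the orthogonal complements of the $P_HV_k$ inside $H$. Form also the complementary structure, which assigns $r(S)$ to $\{1,2,3,4\}\setminus S$ and drops the fully joint scores. This structure is light. Accept if it is accepted for these complements, in the ambient space $H$, at tolerance $6\varepsilon$.

**Algorithm 1.** Given $V$ and $\varepsilon$, run through the structures that are light or have no individual scores, in the order $\prec$. Return the first accepted structure $\widehat{\mathfrak S}$.

There are polynomially many structures, and each $\dim M_i^j$ is a fixed linear combination of the $r(S)$. The spectral computations depend on $\mathfrak S$ only through the number $r$ in Step (c). The cost is thus $O(n)$ singular value decompositions of size $O(n)$, plus polynomially many integer operations. As usual, we count a singular value decomposition as a polynomial-time operation.

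## 4. Theory

**Theorem 1.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $K\le4$ and $0<\varepsilon\le\varepsilon_0$, and let $V$ be any subspaces with $\sum_k\dim V_k\le n$. Then the output of Algorithm 1 satisfies*
$$\Delta(V,\widehat{\mathfrak S})\le C\varepsilon^{1/64},\qquad |\widehat{\mathfrak S}|\le\min\{|\mathfrak S|:\Delta(V,\mathfrak S)\le\varepsilon\}. \tag{2}$$
*If $K\le3$, then also $\widehat{\mathfrak S}\preceq\mathfrak S$ whenever $\Delta(V,\mathfrak S)\le\varepsilon$.*

For $K\ge5$, let $\mathfrak S_m$ assign rank $m$ to each of the ten triples in $\{1,\dots,5\}$, rank one to each $\{k\}$ with $k>5$, and rank zero to all other index-sets.

**Theorem 2.** *Fix $K\ge5$. There are constants $a_0,c>0$ such that, given rational bases of $V_1,\dots,V_K\subseteq\mathbb R^n$ with $n=30m+K$, it is NP-hard to distinguish the following two cases.*

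*(i) $\Delta(V,\mathfrak S_m)=0$. Moreover, each tolerance $\varepsilon\in(0,1)$ is attained by a score matrix with condition number $O(\varepsilon^{-8})$.*

*(ii) Every structure with at most $|\mathfrak S_m|$ scores has misfit at least $n^{-a_0}$.*

*This holds even if every $L_T$ is promised to have exactly $q(T)$ zero eigenvalues, with $q$ computed from $\mathfrak S_m$, and no other eigenvalue below $c$.*

Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves (2) for $K\ge5$. This stays true if $C\varepsilon^{1/64}$ is replaced by $n^a\varepsilon^{1/a}$ for any fixed $a$. The last assertion of the theorem shows where the difficulty lies. The common directions of each index-set are easy to count, but it is hard to decide whether one score matrix accounts for all of them.

**Theorem 3.** *In model (1), let the noise entries be independent $N(0,\sigma^2)$, and let the non-zero singular values of each $Z_k$ be at least one. Suppose that $V$ has structure $\mathfrak S$ and margin at least $\rho$. Let $\sigma$, $\rho$ and the $r_k$ be known, and put $\nu=\max(n,p_1,\dots,p_K)$.*

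*(i) For every $K$, if $\sigma\sqrt\nu<\rho/12$, some estimator recovers $\mathfrak S$ with probability at least $1-Ke^{-\nu/2}$.*

*(ii) Let $K\le4$ and $\sigma\sqrt\nu\le c\rho^{64}$, for a small absolute constant $c$. Apply Algorithm 1 to the leading right singular subspaces of the $X_k$ with $\varepsilon=6\sigma\sqrt\nu$. With the same probability it recovers $|\mathfrak S|$, and it recovers $\mathfrak S$ if $K\le3$.*

*(iii) Let $K\ge5$ and $a\ge1$ be fixed. Suppose that a randomized algorithm, running in time polynomial in $\nu$ and $1/\sigma$, returns $|\mathfrak S|$ with probability at least $2/3$ whenever $\sigma\le(\rho/\nu)^a$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Remark 1.** The hardness statements are worst-case statements and use nearly collinear scores. They do not apply to models with orthogonal or well-conditioned scores. For $K=4$ we minimize the number of scores, but we do not find the simplest structure among those that tie. Whether that is possible in polynomial time remains open. We have not optimized the exponent $1/64$, and Algorithm 1 is meant to locate the computational boundary rather than to serve as a practical procedure.

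---

# SUPPLEMENTARY MATERIAL

## A. Proofs

### A.1. Some basic facts

Constants in $O(\cdot)$ and $\asymp$ depend on $K$ at most. We use four elementary facts.

**(F1)** If $\dim G=\dim G'$ and every unit vector of $G$ is within $\eta$ of $G'$, then $\|P_G-P_{G'}\|\le\eta$.

**(F2)** If every unit vector of $G$ is within $\eta\le1/2$ of $G'$, then $G\subseteq\Omega G'$ for an orthogonal $\Omega$ with $\|\Omega-I\|=O(\eta)$. To see this, rotate $P_{G'}G$ onto $G$ through the principal angles.

**(F3)** If $\Delta(V,\mathfrak S)\le\varepsilon$, then $L_T$ has at least $q(T)$ eigenvalues not exceeding $K\varepsilon^2$, and $\sum_kP_{V_k}$ has at most $|\mathfrak S|$ eigenvalues exceeding $K\varepsilon^2$. This follows from the minimax principle, applied to $\bigcap_{k\in T}V'_k$ and $(\sum_kV'_k)^\perp$ as $V'$ approaches the infimum.

**(F4)** If all $V_k$ lie in a subspace $H$ of dimension $|\mathfrak S|$, the misfit computed inside $H$ is at most $2\Delta(V,\mathfrak S)$. Indeed, if $V'_k=WM_k$ and $d(V,V')=\eta<1$, then $P_HV_k'$ is within $\eta$ of $V'_k$. An arbitrarily small perturbation makes $P_HW$ bijective onto $H$.

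### A.2. Proof of Theorem 1

An *embedding* of one diagram in another is a family of injective linear maps, one at each vertex, that commute with the arrows. Define
$$e(M,N)=\inf\{\|N-N'\|: M\text{ embeds in }N'\}.$$
Here $N'$ ranges over the diagrams on the spaces of $N$, and the norm is the largest difference between corresponding maps.

All our diagrams $N$ have maps of norm at most one. If $\dim M_i\le\dim N_i$ for all $i$, then $e(M,N)\le1$, as one sees by taking for $N'$ a copy of $M$ with very small maps, padded with zeros. Otherwise $e(M,N)=\infty$.

For the initial diagrams we have
$$e(M^0,N^0)=\Delta(V,\mathfrak S). \tag{3}$$
For "$\le$", replace the inclusion of $V_k$ by the restriction of $P_{V'_k}$ to $V_k$. For "$\ge$", take the images of the perturbed inclusions and use (F1).

**Lemma A.1.** *Let $t,\eta>0$.*

*(i) If $e(M,N)\le\eta\le t/8$, then $e(\mathcal F_0M,\mathcal F_tN)=O(\eta/t)$.*

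*(ii) If $\dim M_i\le\dim N_i$ for all $i$ and $e(\mathcal F_0M,\mathcal F_tN)<\eta$, then $e(M,N)=O(t+\eta)$.*

*Proof.* Each arrow ends at exactly one sink, so the sinks can be treated separately. Write $N_i^+$ for the space of $\mathcal F_tN$ at a former sink $i$.

(i) Let $M$ embed in $N'$ with $\|N-N'\|\le2\eta$. Then $\mathcal F_0M$ embeds in $\mathcal F_0N'$. A unit vector $z\in\ker\Phi'_i$ satisfies $\|\Phi_iz\|\le4\eta$, so it is within $4\eta/t$ of $N_i^+$. By (F2), $\ker\Phi'_i\subseteq\Omega N_i^+$ with $\|\Omega-I\|=O(\eta/t)$. Replace the inclusion $N_i^+\to\bigoplus_{j\to i}N_j$ by $\Omega$. Then $\mathcal F_0N'$ embeds in the resulting diagram.

(ii) Since $e(M,N)\le1$, we may assume $\eta\le1/4$. Embed $\mathcal F_0M$ in a diagram within $\eta$ of $\mathcal F_tN$. This provides injections $g_j:M_j\to N_j$ at the vertices that are not sinks of $N$.

For a sink $i$, put $g=\bigoplus_{j\to i}g_j$ and $G=g(\ker\Phi_i^M)$, where $\Phi_i^M$ is the sum map of $M$. The space $G$ lies in the image of the perturbed inclusion of $N_i^+$. Hence $\|\Phi_iP_G\|=O(t+\eta)$.

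Replace $\Phi_i$ by $\Phi'_i=\Phi_i(I-P_G)$, so that $\Phi'_ig$ vanishes on $\ker\Phi_i^M$. Since $\operatorname{rank}\Phi_i^M\le\dim N_i$, an arbitrarily small further perturbation gives $\ker(\Phi'_ig)=\ker\Phi_i^M$. Then $\Phi'_ig=g_i\Phi_i^M$ for a map $g_i$ that is injective on the image of $\Phi_i^M$. Extending $g_i$ to an injection $M_i\to N_i$ completes the embedding. ∎

The next lemma explains why six reflections suffice.

**Lemma A.2.** *If $\mathfrak S$ is light and passes Step (a), and $\varepsilon$ is small enough, then $e(M^6,N^6)=O(t_6)$.*

*Proof.* Let $S_0$ be a triple such that every other triple has rank zero. For $S=S_0$ and for each pair $S$, choose $W_S$ with $r(S)$ orthonormal columns in the span of the eigenvectors counted in Step (a) for $L_S$. For a pair $S\subset S_0$ we have $q(S)=r(S)+r(S_0)$, so we can also require $W_S^TW_{S_0}=0$. Put $W_S=0$ for singletons.

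The resulting matrix $W$ has norm $O(1)$, and it maps unit vectors of $M_k$ to within $O(\varepsilon)$ of $V_k$. It may be far from injective. We show that it becomes injective after six reflections.

*The map $W$ approximately respects the reflections.* Each $M_i^j$ is a space of arrays with entries in $M_0$, and $N_i^j$ is a space of arrays of the same shape with entries in $\mathbb R^n$. Let $W$ act entrywise. It then commutes with the inclusions and coordinate projections that form the arrows.

We claim that $W$ maps unit vectors of $M_i^j$ to within $O(t_j)$ of $N_i^j$. This holds for $j=0$. Suppose that it holds for $j-1$, and let $z$ be a unit vector in the kernel of a sum map of $M^{j-1}$. Then $Wz$ is within $O(t_{j-1})$ of a vector $w$ in the domain of the corresponding sum map $\Phi_i$ of $N^{j-1}$, and $\|\Phi_iw\|=O(t_{j-1})$. So $w$ is within $O(t_{j-1}/t_j)=O(t_j)$ of $N_i^j$, which proves the claim.

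*The map $W$ is bounded below on $M_0^6$.* By definition, $M_0^6$ consists of the $4\times4\times4$ arrays $(z_{jkl})$ with $z_{jkl}\in M_l$ whose sums over each of the three indices vanish, and for which $z_{jkl}=0$ if $j=k$ or $k=l$. Such an array splits into orthogonal components, one for each index-set $S$. The component for $S$ is supported on $l\in S$.

The components for singletons vanish. Consider $S=\{a,b\}$, with complement $\{c,d\}$. Solving the constraints in the order $l,k,j$ shows that its component is
$$(e_a-e_b)\otimes(e_c-e_d)\otimes(e_a-e_b)\otimes\zeta_S,\qquad \zeta_S\in\mathbb R^{r(S)}.$$
No other pair contributes to the entry $(a,c,b)$. Therefore
$$Wz_{acb}=-W_S\zeta_S+W_{S_0}\xi$$
for some $\xi$. If $S\subset S_0$, the two terms are orthogonal. If not, we may name the elements so that $b\notin S_0$, and then $\xi=0$. In both cases $\|\zeta_S\|\le\|Wz\|$.

After subtracting the six pair components, we see that the component for $S_0$ is also $O(\|Wz\|)$. Thus $\|z\|=O(\|Wz\|)$ on $M_0^6$, and hence on its subspaces $M_k^6$.

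*Conclusion.* For small $\varepsilon$, the maps $f_i=P_{N_i^6}W$ on $M_i^6$ have bounded left inverses $f_i^+$. They commute with the inclusions up to $O(t_6)$. Add $(f_0-f_k)f_k^+$ to the inclusion $N_k^6\to N_0^6$. This changes it by $O(t_6)$ and turns $(f_i)$ into an embedding. ∎

**Lemma A.3.** *For $K=4$ and every $\mathfrak S$, there is a structure $\mathfrak S'$ that is light or has no individual scores, with $|\mathfrak S'|=|\mathfrak S|$ and $\Delta(V,\mathfrak S')\le\Delta(V,\mathfrak S)$ for all $V$.*

*Proof.* Suppose that index-sets $S'\subset S$ both have positive rank and $|S\setminus S'|\ge2$. Pick $k\in S\setminus S'$. In any realization of $\mathfrak S$, take a score $w$ of $S$ and a score $w'$ of $S'$. Replace them by $w$, assigned to $S\setminus\{k\}$, and $w+tw'$, assigned to $S'\cup\{k\}$.

For $t\ne0$ the scores remain independent. Only the subspace of source $k$ changes, and it converges to the original one as $t\to0$. So the move preserves the number of scores and does not increase the misfit.

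The move decreases $\sum_S|S|^2r(S)$, so it can be repeated only finitely often. If a singleton $\{k\}$ has positive rank at the end, then no index-set of size at least three that contains $k$ has positive rank. The structure is then light. ∎

*Proof of Theorem 1.* We first show that every tested structure satisfies
$$\Delta(V,\mathfrak S)\le\varepsilon\ \Longrightarrow\ \mathfrak S\text{ is accepted}\ \Longrightarrow\ \Delta(V,\mathfrak S)=O(\varepsilon^{1/64}). \tag{4}$$

Let $\mathfrak S$ be light. If $\Delta(V,\mathfrak S)\le\varepsilon$, then Step (a) is passed by (F3). By (3) and Lemma A.1(i), $e(M^j,N^j)=O(t_j)$ for each $j$. These quantities are finite, so Step (b) is passed too.

Conversely, suppose that both steps are passed. Then $e(M^6,N^6)=O(t_6)$ by Lemma A.2. Six applications of Lemma A.1(ii), followed by (3), give $\Delta(V,\mathfrak S)=O(t_6)$. Note that this argument needs only that $|\mathfrak S|$ be at most the ambient dimension.

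Next let $\mathfrak S$ be tested by Step (c). If $\Delta(V,\mathfrak S)\le\varepsilon$, the eigenvalue check is passed by (F3). Whenever it is passed, $V^H=(P_HV_k)_k$ is within $2\varepsilon$ of $V$. By (F4), the misfit $\Delta_H$ of $\mathfrak S$ for $V^H$ inside $H$ satisfies
$$\Delta(V,\mathfrak S)-2\varepsilon\le\Delta_H\le2\Delta(V,\mathfrak S)+4\varepsilon.$$
Taking orthogonal complements in $H$ preserves $d$. By passing to dual bases, we see that it also exchanges the tuples having structure $\mathfrak S$ with those having the complementary structure. So (4) follows from the light case.

The all-individual structure is light and has misfit zero, so the algorithm returns an answer. Now (4) and Lemma A.3 give (2). For $K\le3$ every structure is tested, which gives the last assertion. ∎

### A.3. Proof of Theorem 2

For a pair $x=(A,B)$ of $m\times m$ matrices, let $\|x\|=\max(\|A\|,\|B\|)$. Two pairs are *similar* if one invertible matrix conjugates both components. Define
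$$\delta(x,y)=\inf\{\max(\|x-\tilde x\|,\|y-\tilde y\|):\tilde x\text{ and }\tilde y\text{ are similar}\}.$$
We first construct five subspaces whose misfit to $\mathfrak S_m$ is governed by $\delta(x,y)$. We then show that $\delta$ is hard to approximate.

#### A.3.1. From matrix pairs to five subspaces

For $\|x\|\le2$, let $R_1(x),\dots,R_5(x)\subseteq\mathbb R^{3m}$ be the column spaces of the five block columns of
$$(G_1,\dots,G_5)=\begin{pmatrix}I&0&0&I&I\\0&I&0&I&5I+A\\0&0&I&I&10I+B\end{pmatrix}.$$
This is the classical encoding of a matrix pair by five subspaces. Any three block columns form a matrix with bounded inverse. The reason is that $4I+A$, $5I+A$, $9I+B$, $10I+B$ and $5I+B-A$ all have bounded inverses.

For $i<j$, let $f_{ij}=f_{ji}$ be the last block row of $(G_i,G_j,G_l)^{-1}$, where $l$ is the least index outside $\{i,j\}$. Write $R_k=R_k(x)$. Then $\|f_{ij}v\|\asymp\operatorname{dist}(v,R_i+R_j)$. For distinct $i,j,k$, the decomposition $\mathbb R^{3m}=R_i\oplus R_j\oplus R_k$ gives
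$$\operatorname{dist}(v,R_k)=O(\|f_{ik}v\|+\|f_{jk}v\|),\qquad \|v\|=O\big(\operatorname{dist}(v,R_i)+\operatorname{dist}(v,R_j)\big). \tag{5}$$

Take $K=5$ for now. Index the ten blocks of $M_0=\mathbb R^{10m}$ by pairs, where $\{i,j\}$ stands for the complementary triple. Then
$$M_k=\{z: z_{kj}=0\text{ for all }j\ne k\}.$$
Define $\iota:\mathbb R^{3m}\to M_0$ by $\iota v=(f_{ij}v)_{i<j}$. Let $\Pi$ be the orthogonal projection of $M_0$ onto $\mathcal X=(\operatorname{im}\iota)^\perp$. Given a second pair $y$ with $\|y\|\le2$, put
$$\mathcal X_k=\Pi M_k,\qquad \mathcal Y=\mathbb R^{3m},\qquad \mathcal Y_k=R_k(y),\qquad V_k(x,y)=\mathcal X_k\oplus\mathcal Y_k.$$
We regard these as subspaces of $\mathbb R^{10m}\oplus\mathbb R^{3m}\subseteq\mathbb R^n$. For rational $x$ and $y$, rational bases can be computed in polynomial time.

**Lemma A.4.** *(i) We have $\|\iota v\|\asymp\|v\|$ and $\iota R_k\subseteq M_k$. For $z\in M_k$, we have $\operatorname{dist}(z,\iota R_k)=O(\|\Pi z\|)$.*

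*(ii) Let $|T|\ge2$ and $M_T=\bigcap_{k\in T}M_k$. Then $\|\Pi z\|\asymp\|z\|$ on $M_T$. For every $w\in\mathbb R^n$,*
$$\operatorname{dist}(w,\Pi M_T)=O\Big(\max_{k\in T}\operatorname{dist}\big(w,V_k(x,y)\big)\Big).$$

*Proof.* (i) The first two statements follow from (5) and the definition of $f_{ij}$. For $z\in M_k$, write $z=\Pi z+\iota v$. Then $\|f_{kj}v\|\le\|\Pi z\|$ for all $j$, and (5) applies.

(ii) The first statement follows from (i), used for two indices of $T$, and from (5).

For the second, let $\eta$ be the maximum on the right. By (5) for $y$, the vector $w$ is within $O(\eta)$ of its projection $z$ onto $\mathcal X$. For each $k\in T$, $z$ is within $\eta$ of $M_k+\operatorname{im}\iota$. Hence there is a $v_k$ with $z_{kj}=f_{kj}v_k+O(\eta)$ for all $j\neq k$. In particular,
$$f_{kj}(v_k-v_j)=O(\eta)\qquad\text{for distinct }k,j\in T.$$

Fix distinct $i,j\in T$. Since $v_i-v_j$ is within $O(\eta)$ of $R_i+R_j$, there is a $v$ such that $v-v_i\in R_i$ and $v-v_j$ is within $O(\eta)$ of $R_j$. For any other $k\in T$, both $f_{ik}(v-v_k)$ and $f_{jk}(v-v_k)$ are $O(\eta)$. By (5), $v-v_k$ is then within $O(\eta)$ of $R_k$. Thus $z-\iota v$ is within $O(\eta)$ of $M_T$, and applying $\Pi$ finishes the proof. ∎

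By part (i), $\dim V_k(x,y)=6m$, as $\mathfrak S_m$ requires. Also, each unit vector of $\mathcal X_k$ is the image under $\Pi$ of a bounded vector of $M_k$. Since $\Pi$ is Lipschitz in $x$, it follows that $V(x,y)$ is Lipschitz in $(x,y)$. By part (ii), $L_T$ has exactly $q(T)$ zero eigenvalues, and its other eigenvalues are bounded below by a constant.

**Lemma A.5.** *Let $\|x\|,\|y\|\le1$, and let $\eta>0$ be small enough.*

*(i) Suppose that $\tilde x=T\tilde yT^{-1}$, with $\tilde x$ and $\tilde y$ within $\eta$ of $x$ and $y$. Then $V(x,y)$ is within $O(\eta)$ of a tuple with structure $\mathfrak S_m$ whose score matrix has condition number $O(\|T\|\|T^{-1}\|/\eta)$.*

*(ii) If $\Delta(V(x,y),\mathfrak S_m)<\eta$, then $\delta(x,y)=O(\eta)$.*

*Proof.* (i) By the Lipschitz property, it suffices to approximate $V(\tilde x,\tilde y)$. Build $\iota$ and $\Pi$ from $\tilde x$, let $\iota^+$ be the pseudoinverse, and set
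$$Wz=\Big(\Pi z,\ \frac{\eta}{\|T^{-1}\|}(I_3\otimes T^{-1})\iota^+z\Big).$$
This map is injective and has the stated condition number. It takes $\iota R_k(\tilde x)$ onto $0\oplus R_k(\tilde y)$. A unit vector $\Pi z$ of $\mathcal X_k$, with $z\in M_k$ bounded, is within $O(\eta)$ of $Wz$. Now apply (F1).

(ii) The space $\mathcal X\oplus\mathcal Y$ has dimension $10m$. By (F4), it contains a tuple $V'$ with structure $\mathfrak S_m$ that is within $O(\eta)$ of $V(x,y)$. We proceed in three steps.

*Step 1: we may assume that each $V'_k$ contains a subspace $\mathcal Y'_k\subseteq\mathcal Y$ within $O(\eta)$ of $\mathcal Y_k$.*

For linear maps $\phi:\mathcal Y\to\mathcal X$, consider the operator
$$\phi\mapsto\big((I-P_{\mathcal X_k})\phi|_{\mathcal Y_k}\big)_{k=1}^5 .$$
It has a bounded linear right inverse $\mathcal R$, constructed as follows. Given maps $h_k:\mathcal Y_k\to\mathcal X\ominus\mathcal X_k$, define $\psi:\mathcal Y\to M_0$ block by block. Its block $\{i,j\}$ agrees with that of $h_i$ on $\mathcal Y_i$, agrees with that of $h_j$ on $\mathcal Y_j$, and vanishes on a fixed third space $\mathcal Y_l$. Then $(\psi-h_k)\mathcal Y_k\subseteq M_k$, so $\phi=\Pi\psi$ is the required preimage.

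Write $V'_k$ as the graph over $\mathcal X_k\oplus\mathcal Y_k$ of a map $(D_k,D'_k)$ of norm $O(\eta)$, with values in $(\mathcal X\ominus\mathcal X_k)\oplus(\mathcal Y\ominus\mathcal Y_k)$. Let $u\in\mathcal Y_k$ and $u'\in\mathcal Y\ominus\mathcal Y_k$, and put $p=(P_{\mathcal X_k}\phi(u+u'),u)$. The point $(\phi(u+u'),u+u')$ lies in $V'_k$ exactly when
$$u'=D'_kp,\qquad (I-P_{\mathcal X_k})\phi u=D_kp-(I-P_{\mathcal X_k})\phi u'.$$

For $\|\phi\|\le1$, a Neumann series solves the first equation as $u'=\ell_k(\phi)u$. The right side of the second equation then takes the form $h_k(\phi)u$. Both $\ell_k$ and $h_k$ have norm $O(\eta)$ and Lipschitz constant $O(\eta)$ in $\phi$. So $\phi\mapsto\mathcal R\big((h_k(\phi))_k\big)$ is a contraction of the unit ball, and its fixed point $\phi$ has norm $O(\eta)$.

Apply the shear $(\xi,u)\mapsto(\xi-\phi u,u)$ to $V'$. It preserves the structure and moves $V'$ by $O(\eta)$. Afterwards $V'_k$ contains $\mathcal Y'_k=(I+\ell_k(\phi))\mathcal Y_k$.

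*Step 2: an invertible map takes each $\mathcal Y'_k$ to within $O(\eta)$ of $R_k(x)$.*

Write $V'_k=WM_k$, where $W:M_0\to\mathcal X\oplus\mathcal Y$ is bijective. For a triple $S$, the space $M_S$ is a single block of $M_0$. By Lemma A.4(ii) and (F1), $WM_S$ is within $O(\eta)$ of $\Pi M_S$. After a change of basis in each block, we may therefore assume $\|W-\Pi\|=O(\eta)$.

If $Wz\in\mathcal Y$, it follows that $\|\Pi z\|=O(\eta)\|z\|$. Hence $g=\iota^+W^{-1}$ is injective on $\mathcal Y$. Moreover $W^{-1}\mathcal Y'_k\subseteq M_k$, so by Lemma A.4(i) this space is within $O(\eta)$ of $\iota R_k(x)$. Thus $g\mathcal Y'_k$ is within $O(\eta)$ of $R_k(x)$.

*Step 3: return to matrices.*

Any five subspaces within $O(\eta)$ of the $R_k(x)$ are carried by an invertible map onto the $R_k(\tilde x)$, for some $\tilde x=x+O(\eta)$. To see this, choose bases $\tilde G_k=G_k+O(\eta)$ and multiply them by $(\tilde G_1,\tilde G_2,\tilde G_3)^{-1}$. Then restore $G_4$ by a block diagonal map, and normalize the top block of the fifth basis. Each operation is within $O(\eta)$ of the identity.

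Apply this to the $g\mathcal Y'_k$ and, with $y$ in place of $x$, to the $\mathcal Y'_k$. We obtain an invertible map that takes every $R_k(\tilde y)$ onto $R_k(\tilde x)$. The conditions for $k\le4$ force it to equal $I_3\otimes T$. The condition for $k=5$ then says that $\tilde xT=T\tilde y$. ∎

#### A.3.2. From quadratic equations to matrix pairs

Let $F_1,\dots,F_b$ be symmetric $s\times s$ matrices with bounded integer entries. We write $O^*(\eta)$ for a quantity bounded by $\eta$ times a fixed polynomial in $s+b$.

**Lemma A.6.** *One can compute in polynomial time rational pairs $x,y,\bar y$, of size $m\ge s+b$ and norm at most one, with the following properties.*

*(i) Suppose that $z^TF_jz=0$ for all $j$, for some unit vector $z$. Then for each $t\in(0,1)$ there are pairs within $O(t)$ of $x$ and $y$ that are similar through a matrix of condition number at most $t^{-7}$.*

*(ii) If $\delta(x,y)<\eta$, then some unit vector $z$ has $z^TF_jz=O^*(\eta)$ for all $j$.*

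*(iii) We have $\delta(x,\bar y)=0$. The pairs $y$ and $\bar y$ have the same first matrix, and their second matrices differ by rank one.*

*Proof.* We use two known devices. A diagonal matrix labels the summands of a space (see Belitskii and Sergeichuk, 2003), and an invariant subspace encodes a rank-one matrix (as in Reineke, 2013). The pair $y$ is designed to force such a subspace to exist for $x$.

*Construction.* Take the blocks
$$\mathcal H_0=\mathbb R^{s\times s},\qquad \mathcal H_1=\dots=\mathcal H_{s+1}=\mathbb R^s,\qquad \mathcal H_{s+2}=\mathbb R^{s\times s}\oplus\mathbb R^b.$$
For $0\le i\le s+1$, let $u_i$ be the first standard basis vector of $\mathcal H_i$. Let $v_1,\dots,v_l$ be all the other standard basis vectors of $\mathcal H_0,\dots,\mathcal H_{s+2}$. Add one-dimensional blocks spanned by unit vectors $\omega_0,\dots,\omega_l$, and let $\mathbb R^m$ be the orthogonal sum of all blocks. Let $A$ act on the blocks as distinct multiples of $1/m$ in $[0,1]$.

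Define $B_0$ as follows.

- It sends $\Xi\in\mathcal H_0$ to the vector with components $\Xi e_i\in\mathcal H_i$ for $1\le i\le s$, and $\big(\Xi-\Xi^T,(\operatorname{tr}F_j\Xi)_j\big)\in\mathcal H_{s+2}$.
- It maps each of $\mathcal H_1,\dots,\mathcal H_s$ identically onto $\mathcal H_{s+1}$.
- It vanishes on all other blocks.

Define $B'_0$ by
$$u_i\mapsto\omega_0,\qquad \omega_0\mapsto\omega_1+\dots+\omega_l,\qquad \omega_j\mapsto v_j\mapsto0\quad(j\ge1).$$
Let $B''_0$ be the same map, except that $u_i\mapsto0$. Multiply the three maps by a rational $\beta>0$ with $1/\beta=O^*(1)$ to obtain $B,B',B''$ of norm at most one. Put
$$x=(A,B),\qquad y=(A,B'),\qquad \bar y=(A,B'').$$

*Proof of (i) and (iii).* Suppose that the basis vectors are assigned levels in $\{0,\dots,7\}$ such that $B'$ strictly raises levels. Suppose also that $\Omega^TB\Omega$ strictly lowers levels, for an orthogonal $\Omega$ that preserves the blocks. Put $D=\operatorname{diag}(t^{\text{level}})$. The pairs
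$$\big(A,\ B+\Omega DB'D^{-1}\Omega^T\big)\qquad\text{and}\qquad\big(A,\ B'+D^{-1}\Omega^TB\Omega D\big)$$
are then within $O(t)$ of $x$ and $y$, and they are similar through $\Omega D$.

For (i), choose $\Omega$ with $\Omega u_0=zz^T$ and $\Omega u_i=z\in\mathcal H_i$ for $i\ge1$, and use the following levels.

| Vectors | Level |
|---|---|
| $u_{s+1}$ | 0 |
| $u_1,\dots,u_s$ | 1 |
| $u_0$ | 2 |
| $\omega_0$ | 3 |
| $\omega_1,\dots,\omega_l$ | 4 |
| the $v_j$ in $\mathcal H_{s+1},\mathcal H_{s+2}$ | 5 |
| the $v_j$ in $\mathcal H_1,\dots,\mathcal H_s$ | 6 |
| the $v_j$ in $\mathcal H_0$ | 7 |

For (iii), use $B''$ in place of $B'$ and take $\Omega=I$. Keep the same levels, except that each $u_i$ receives the level 5, 6 or 7 listed for its block.

*Proof of (ii).* We may assume that $\eta$ is below a suitable inverse polynomial, since otherwise the claim is trivial. Let $(\tilde A,\tilde B)T=T(\tilde A',\tilde B')$, where the two pairs are within $\eta$ of $x$ and $y$.

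For each block, integrate the resolvents of $\tilde A$ and $\tilde A'$ around the circle of radius $1/(2m)$ about the eigenvalue of $A$ on that block. This gives spectral projections $Q$ and $Q'$ with $QT=TQ'$. Both are within $O^*(\eta)$ of the orthogonal projection onto the block. We write $Q_i$ for the block $\mathcal H_i$ and $Q_{(j)}$ for the block of $\omega_j$.

We first show that the singular values of $T$ have a large gap. Scale $T$ so that it is an isometry on the line $\operatorname{im}Q'_{(0)}$. Then $\|TQ'_{(0)}\|\le2$ and $\|T^{-1}Q_{(0)}\|\le2$. Since $B\omega_0=0$ and $\omega_0^TB=0$, both $\tilde BQ_{(0)}$ and $Q_{(0)}\tilde B$ are $O^*(\eta)$. By the intertwining relations, the three matrices
$$TQ'_{(j)}\tilde B'Q'_{(0)},\qquad T\tilde B'Q'_{(j)}\tilde B'Q'_{(0)},\qquad Q'_{(0)}\tilde B'Q'_iT^{-1}$$
are therefore $O^*(\eta)$.

Apply the first two matrices to $\omega_0$. This shows that $T$ is $O^*(\eta)$ on certain vectors within $O^*(\eta)$ of $\omega_j$ and of $v_j$, for each $j\ge1$. Together with $Q'_{(0)}\omega_0$, these vectors span a subspace $G$ on which $T$ has norm at most 3. This subspace is within $O^*(\eta)$ of $\operatorname{span}(u_0,\dots,u_{s+1})^\perp$.

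Multiply the third matrix on the left by $\omega_0^T$. This shows that $T^{-T}$ is $O^*(\eta)$ on certain vectors within $O^*(\eta)$ of $u_0,\dots,u_{s+1}$. With $h=s+2$, we conclude that
$$\sigma_{h+1}(T)\le3,\qquad 1/\sigma_h(T)=O^*(\eta).$$

Next we extract an almost invariant subspace. Let $\mathcal U$ and $\mathcal U'$ hold the $h$ leading left and right singular vectors of $T$, and let $\Sigma$ hold the corresponding singular values. The matrix $\mathcal U'^T=\Sigma^{-1}\mathcal U^TT$ is $O^*(\eta)$ on $G$. So the span of $\mathcal U'$ is within $O^*(\eta)$ of the span of the $u_i$. Whenever $JT=TJ'$ and $\|J'\|\le2$, we have
$$(I-\mathcal U\mathcal U^T)J\mathcal U=(I-\mathcal U\mathcal U^T)TJ'\mathcal U'\Sigma^{-1}=O^*(\eta),\qquad \mathcal U^TJ\mathcal U=\Sigma\,(\mathcal U'^TJ'\mathcal U')\,\Sigma^{-1}. \tag{6}$$

Take $J=Q_i$ with $i\le s+1$, and put $\Gamma=\mathcal U^TP_{\mathcal H_i}\mathcal U$. The second relation in (6) gives $\operatorname{tr}\Gamma=1+O^*(\eta)$. The first gives
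$$\Gamma-\Gamma^2=\mathcal U^TP_{\mathcal H_i}(I-\mathcal U\mathcal U^T)P_{\mathcal H_i}\mathcal U=O^*(\eta^2).$$
So $\Gamma$ has an eigenvalue $1-O^*(\eta^2)$. It follows that there are unit vectors $\Xi\in\mathcal H_0$ and $z_i\in\mathcal H_i$, for $1\le i\le s+1$, within $O^*(\eta)$ of the span of $\mathcal U$.

These $h$ vectors are orthonormal, so their span is within $O^*(\eta)$ of that of $\mathcal U$. By (6) with $J=\tilde B$, their span is invariant under $B_0$ up to $O^*(\eta)$. Put $z=z_{s+1}$ and read this invariance block by block. Up to errors $O^*(\eta)$, it says that:

- $\Xi e_i$ is a multiple of $z_i$, and $z_i$ is a multiple of $z$;
- $\Xi$ is symmetric;
- $\operatorname{tr}F_j\Xi=0$ for all $j$.

The first two statements give $\Xi=\pm zz^T+O^*(\eta)$. The third then gives $z^TF_jz=O^*(\eta)$. ∎

#### A.3.3. Completion of the proof

Positive 1-in-3 satisfiability is NP-complete (Schaefer, 1978). It asks for signs $\xi_i=\pm1$ such that $1+\xi_i+\xi_j+\xi_k=0$ for each triple in a given list. Given an instance, take the quadratic forms
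$$z_i^2-z_0^2\qquad\text{and}\qquad 2z_0(z_0+z_i+z_j+z_k),$$
and let $s$ be the number of variables.

A solution of the instance gives a common unit zero of the forms. Conversely, suppose that all forms have absolute value at most $\gamma$ at a unit vector, with $s\gamma$ small. Then $z_0^2\ge1/s-\gamma$ and $|z_i/z_0|=1+O(s\gamma)$. The signs of the $z_i/z_0$ satisfy the integer equations up to $O(s\gamma)$, and hence exactly.

Apply Lemma A.6 to these forms and put $V=V(x,y)$. If $K>5$, add $K-5$ coordinate lines orthogonal to everything else. The spectral promise in the theorem holds by Lemma A.4.

If the instance is satisfiable, Lemmas A.6(i) and A.5(i), with $t\asymp\eta\asymp\varepsilon$, give case (i). If it is not, Lemmas A.6(ii) and A.5(ii) give $\Delta(V,\mathfrak S_m)\ge n^{-a_0}$ for a constant $a_0$.

It remains to exclude the other structures. By (F3) and the spectral promise, there is a constant $c_0>0$ such that $\Delta(V,\mathfrak S)<c_0$ implies $q_{\mathfrak S}(T)\le q_{\mathfrak S_m}(T)$ for all $T$. In such a structure the extra sources share nothing, no index-set of size four or more occurs, and each triple has rank at most $m$. The first five dimensions sum to $30m$, so
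$$3\big(|\mathfrak S|-|\mathfrak S_m|\big)=\sum_{S\subseteq\{1,\dots,5\},\ |S|\le2}(3-|S|)\,r(S). \tag{7}$$
If $|\mathfrak S|\le|\mathfrak S_m|$, then only triples occur among the first five sources. Their ranks sum to $10m$, so $\mathfrak S=\mathfrak S_m$. Increasing $a_0$ so that $n^{-a_0}\le c_0$ gives case (ii). ∎

### A.4. Proof of Theorem 3

**Parts (i) and (ii).** A $p\times n$ standard Gaussian matrix has norm greater than $\sqrt p+\sqrt n+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). So, with the stated probability, $\|E_k\|\le3\sigma\sqrt\nu$ for all $k$.

On this event, the rank-$r_k$ truncation of $X_k$ is within $\varepsilon=6\sigma\sqrt\nu$ of $Z_k$. Let $\widehat V_k$ be its row space. Every unit vector of $V_k$ has the form $Z_k^Tu$ with $\|u\|\le1$. Hence $d(\widehat V,V)\le\varepsilon$ by (F1).

It follows that $\Delta(\widehat V,\mathfrak S)\le\varepsilon$, while every simpler structure has misfit at least $\rho-\varepsilon$. For (i), return the simplest structure whose misfit is at most $\varepsilon$. For (ii), choose $c$ so that $\varepsilon\le\varepsilon_0$ and $C\varepsilon^{1/64}<\rho-\varepsilon$. By Theorem 1, $\widehat{\mathfrak S}$ is not simpler than $\mathfrak S$, and $|\widehat{\mathfrak S}|\le|\mathfrak S|$. So the numbers of scores agree. For $K\le3$ we also have $\widehat{\mathfrak S}\preceq\mathfrak S$, so the structures agree.

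**Part (iii).** Let $V$ be an instance from Section A.3.3. We may assume that $n$ is large. The tuple $V$ need not have any structure, so we must show that it is close to a signal covered by the hypothesis.

*Six extra scores always suffice.* By Lemmas A.6(iii) and A.5(i), $V(x,\bar y)$ has misfit zero for $\mathfrak S_m$. It differs from $V(x,y)$ only in the fifth subspace, and the two fifth subspaces share a hyperplane.

Take a tuple $V'$ with structure $\mathfrak S_m$ close to $V(x,\bar y)$. Take a hyperplane $H\subset V'_5$ close to the shared one, and enlarge $H$ by one vector to a space $V''_5$ close to $V_5(x,y)$.

For each of the six triples $S\ni5$, choose the columns of $W_S$ so that $m-1$ of them lie in $H$, and reassign the remaining column to $S\setminus\{5\}$. Complete the $6m-6$ retained columns to a basis of $V''_5$ with six individual scores. A small perturbation of these six makes all scores independent. Thus a structure with $|\mathfrak S_m|+6$ scores has misfit zero for $V$.

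*Choice of scale.* Call $\mathfrak S$ a *candidate* if $|\mathfrak S|\le|\mathfrak S_m|+6$ and $\Delta(V,\mathfrak S)<c_0$. By (7), the pairs and singletons of a candidate have bounded rank. Its ten triples have rank at most $m$ each, and total rank $10m-O(1)$. So the number of candidates is at most a constant $J$.

Define
$$\rho_0=\tfrac12n^{-a_0},\qquad \sigma_j=(\rho_j/n)^a,\qquad \rho_{j+1}=\sigma_j/n,\qquad j=0,\dots,J.$$
All of these are inverse polynomials in $n$. Let $\mathfrak S^{(j)}$ be the simplest structure with misfit below $2\rho_{j+1}$. It is a candidate. Call $j$ *good* if every simpler structure has misfit at least $2\rho_j$.

At least one of the $J+1$ disjoint intervals $[2\rho_{j+1},2\rho_j)$ contains the misfit of no candidate. The corresponding $j$ is good. By Section A.3.3, there are two possibilities.

- If the instance is satisfiable, every $j$ is good and $\mathfrak S^{(j)}=\mathfrak S_m$.
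- If it is not, then $|\mathfrak S^{(j)}|>|\mathfrak S_m|$ for every $j$.

*The reduction.* For each $j$, run the supposed algorithm on the data $X_k=P_{V_k}+E_k$, with noise level $\sigma_j$ and margin parameter $\rho_j$. Here $p_k=\nu=n$. The algorithm reads polynomially many digits, and these can be sampled in polynomial time with negligible error in total variation.

Let $j$ be good. Choose $V^*$ with structure $\mathfrak S^{(j)}$ and $d(V,V^*)<2\rho_{j+1}$. Its margin is at least $2\rho_j-2\rho_{j+1}\ge\rho_j$, so the signal $Z_k=P_{V^*_k}$ satisfies the hypothesis. The Kullback–Leibler divergence between our data and data generated from this signal is at most
$$\frac{Kn(2\rho_{j+1})^2}{2\sigma_j^2}=\frac{2K}{n}.$$
By Pinsker's inequality, the algorithm returns $|\mathfrak S^{(j)}|$ on our data with probability at least $0.6$.

Repeat each run and take majority votes. Declare the instance satisfiable exactly when the vote equals $|\mathfrak S_m|$ for every $j$. This decides an NP-complete problem with bounded error in randomized polynomial time. ∎
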